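# A Multiplier-Free Convergence Proof for the Parallel Multi-splitting Proximal Method

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Wei's parallel multi-splitting proximal method minimizes a sum of convex, possibly nonsmooth, functions over a star network and converges for every constant stepsize. We prove this theorem using only function values and distances. Earlier proofs start from a Lagrange multiplier, whose existence is a separate theorem of convex analysis. We replace that theorem by one application of Jensen's inequality, after which no subgradients, monotone operators or fixed points are needed. We also derive Wei's linear rate estimate, with better constants.**

## I. Introduction

We study the problem $\min_x\sum_{i=1}^n f_i(x)$, in which each convex function $f_i$ is held by a different machine. Wei [15] analyzed a method for this problem that alternates parallel proximal steps with averaging. The main result, [15, Theorem 3.5], states that if a minimizer exists, then the iterates converge to one, whatever the stepsize. Our purpose is to give a simpler proof.

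The method is a scaled form of Spingarn's method of partial inverses [13], studied in this form by Mahey, Oualibouch and Pham Dinh Tao [7]. It is also an instance of Douglas–Rachford splitting [5], [6] and of consensus ADMM [2]. The shortest proofs known to us, including those of [7], [13] and Svaiter's streamlined argument [14], follow the same plan as [15] when applied to this problem. They begin with a minimizer together with a Lagrange multiplier. Monotonicity of the subdifferential shows that the distance to this pair does not increase. Closedness of the subdifferential, or continuity of the proximal map, then shows that every limit point is another such pair. Since the theorem assumes only a minimizer, the multiplier must first be supplied by the subdifferential sum rule [11, Theorem 23.8], which is normally proved by separation or duality.

In this paper we dispense with the multiplier. The disagreements between the workers telescope, so one extra point is enough to bring a weighted average of all past proximal points into exact consensus. Jensen's inequality at that average gives the only lower bound we need (Lemma 3.2). The rest is Pythagoras' theorem, continuity of the objective and the Bolzano–Weierstrass theorem. If the sum rule and the properties of subdifferentials are granted for free, the earlier plan can be carried out at about the same length as ours. The simplification is that this supporting theory is no longer part of the proof.

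The closest earlier work is the function-value analysis of Douglas–Rachford splitting by Davis and Yin [4] and by Ryu, Liu and Yin [12]. Our inequality (5) is a special case of [12, Lemma 4]. It is summed in [12, Lemma 5] to study objective values under strong duality, without a dual solution. Malitsky [8] gave a purely primal analysis of a different algorithm, the primal-dual hybrid gradient method. Applying Jensen's inequality to averaged iterates is standard in ergodic rate estimates such as those of [4], and our comparison of two limit points is Opial's argument [10]. The step we have not found elsewhere is Lemma 3.2, used in place of a multiplier to prove convergence of the iterates themselves.

Section II states the algorithm, and Section III proves convergence and then the linear rate.

## II. Algorithm

Let $f_1,\dots,f_n:\mathbb R^m\to\mathbb R$ be convex. Giving each worker a copy of the variable leads to

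$$\min_{x\in\mathbb R^{nm}}\ F(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad x_1=\dots=x_n. \tag{1}$$

*Assumption 1:* The set $X^*$ of minimizers of (1) is nonempty.

The set $X^*$ may be unbounded, and no $f_i$ needs to be differentiable or bounded below.

---

**Algorithm 1** (Wei [15]), with stepsize $c>0$

*Initialization:* Choose $x_1^0=\dots=x_n^0$ and $v_1^0,\dots,v_n^0$ in $\mathbb R^m$ with $\sum_i v_i^0=0$.

*Iteration:* For $k=1,2,\dots$

- Each worker $i$ computes[^1]
$$y_i^{k}=\operatorname*{argmin}_{p}\ f_i(p)+\frac1{2c}\|p-x_i^{k-1}-cv_i^{k-1}\|^2,\qquad w_i^{k}=\frac{x_i^{k-1}+cv_i^{k-1}-y_i^{k}}{c}.$$
- The aggregator sets
$$x_i^{k}=\frac1n\sum_{j=1}^n y_j^{k},\qquad v_i^{k}=w_i^{k}-\frac1n\sum_{j=1}^n w_j^{k}.$$

---

## III. Convergence analysis

We write $x^k,v^k,y^k,w^k\in\mathbb R^{nm}$ for the stacked vectors and $p'q$ for the inner product. Let

$$A=\{p: p_1=\dots=p_n\},\qquad B=\Big\{p:\sum_i p_i=0\Big\}=A^\perp .$$

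The orthogonal projection $P_A$ replaces each block by the average of the blocks, and $P_B$ subtracts that average. Being convex and finite, $F$ is continuous.[^2]

Replacing $f_i,v^k,w^k$ by $cf_i,cv^k,cw^k$ turns the stepsize into $1$ and leaves $x^k$, $y^k$ and $X^*$ unchanged. Adding a constant to $f_1$ does not affect the iterates. Until Section III-D we therefore assume, without loss of generality, that $c=1$ and that the optimal value is $0$. Thus

$$F\ge0\ \text{ on }A,\qquad X^*=\{u\in A:F(u)=0\}.$$

With $z^k=x^k+v^k$, the iteration reads

$$y^k=\operatorname*{argmin}_p\ 2F(p)+\|p-z^{k-1}\|^2,\qquad y^k+w^k=z^{k-1},\qquad x^k=P_Ay^k,\qquad v^k=P_Bw^k. \tag{2}$$

### A. Proximal method

From the proximal step we need only the familiar three-point inequality (see [3]).

*Lemma 3.1:* For all $k\ge1$ and $p\in\mathbb R^{nm}$,

$$2F(y^k)+\|w^k\|^2+\|y^k-p\|^2\le 2F(p)+\|z^{k-1}-p\|^2. \tag{3}$$

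*Proof:* Call the right side $\phi(p)$. Since $y^k$ minimizes $\phi$ and $F$ is convex, for $0<s<1$ we have

$$\phi(y^k)\le\phi\big((1-s)y^k+sp\big)\le(1-s)\phi(y^k)+s\phi(p)-s(1-s)\|y^k-p\|^2 .$$

Subtract $(1-s)\phi(y^k)$, divide by $s$ and let $s\to0$. ■

### B. Projection

Projecting $y^k+w^k=x^{k-1}+v^{k-1}$ onto $B$ and onto $A$ gives the orthogonal decompositions

$$y^k=x^k+(v^{k-1}-v^k),\qquad w^k=(x^{k-1}-x^k)+v^k. \tag{4}$$

For $u\in X^*$, Pythagoras' theorem yields

$$\begin{aligned}\|w^k\|^2+\|y^k-u\|^2&=\|x^{k-1}-x^k\|^2+\|v^k\|^2+\|x^k-u\|^2+\|v^{k-1}-v^k\|^2\\&=\|z^k-u\|^2+\|z^k-z^{k-1}\|^2,\end{aligned}$$

so (3) with $p=u$ becomes

$$2F(y^k)+\|z^k-z^{k-1}\|^2\le\|z^{k-1}-u\|^2-\|z^k-u\|^2. \tag{5}$$

The difficulty is that $y^k$ need not lie in $A$, so $F(y^k)$ may be negative. This is where a multiplier is usually introduced, to bound each $F(y^k)$ from below. It suffices, however, to bound their sum.

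*Lemma 3.2:* There is a constant $K\ge0$ such that, for all $k\ge1$,

$$\sum_{j=1}^kF(y^j)\ge-K\|z^k-z^0\|.$$

*Proof:* Fix $u\in X^*$ and let $K=\max_{\|e\|\le1}F(u+e)$. Write $v^k-v^0=te$, where $\|e\|\le1$ and $t=\|v^k-v^0\|\le\|z^k-z^0\|$. By (4),

$$q:=\frac{y^1+\dots+y^k+t(u+e)}{k+t}=\frac{x^1+\dots+x^k+tu}{k+t}\in A .$$

Jensen's inequality gives $0\le(k+t)F(q)\le\sum_{j=1}^kF(y^j)+tK$. ■

### C. Convergence

We can now prove the main theorem of [15].

*Theorem 3.3:* Under Assumption 1, for every stepsize $c>0$ and every initialization, the sequence $\{x^k\}$ of Algorithm 1 converges to a point of $X^*$.

*Proof:* Normalize as above, and for $u\in X^*$ put

$$E_k(u)=\|z^k-u\|^2+2\sum_{j=1}^kF(y^j).$$

By (5), $E_{k-1}(u)-E_k(u)\ge\|z^k-z^{k-1}\|^2$. Together with Lemma 3.2, this gives

$$E_0(u)\ge E_k(u)\ge\|z^k-u\|^2-2K\|z^k-z^0\|.$$

The right side tends to infinity with $\|z^k\|$, so $\{z^k\}$, and hence $\{x^k\}$, is bounded. The nonincreasing sequence $E_k(u)$ is therefore bounded below and converges. In particular, $z^k-z^{k-1}\to0$.

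It follows that the right side of (5) tends to $0$, so $\limsup_k F(y^k)\le0$. Also, $y^k-x^k\to0$ by (4). By continuity, $F\le0$ at every limit point of $\{x^k\}$. These limit points lie in $A$, so they belong to $X^*$.

If $a$ and $b$ are two such limit points, then

$$E_k(a)-E_k(b)=\|x^k-a\|^2-\|x^k-b\|^2$$

converges. Its limit is $-\|a-b\|^2$ along a subsequence with $x^k\to a$, and $\|a-b\|^2$ along one with $x^k\to b$. Hence $a=b$, and the bounded sequence $\{x^k\}$ converges to a point of $X^*$. ■

The proof in [15] also shows that $\{v^k\}$ converges, although the theorem there does not state this. We recover that fact as well. The multiplier now appears as an output of the argument, as it does in penalty proofs of the multiplier rule [9].

*Corollary 3.4:* The sequence $\{v^k\}$ converges to a vector $v^*\in B$ that is a subgradient of $F$ at $x^*=\lim_k x^k$.

*Proof:* Let $v^*\in B$ be a limit point of the bounded sequence $\{v^k\}$. Expanding the squares in (3) gives $F(p)\ge F(y^k)+(w^k)'(p-y^k)$. By (4), $y^k\to x^*$ and $w^k-v^k\to0$. Passing to a subsequence, we obtain

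$$F(p)\ge F(x^*)+(v^*)'(p-x^*)=(v^*)'p\qquad\text{for all }p.$$

In particular, $F(y^k)\ge(v^*)'(z^{k-1}-z^k)$ by (4). Inserting this in (5) with $u=x^*$ shows that $\|z^k-x^*-v^*\|$ is nonincreasing. It tends to $0$ along a subsequence, and therefore along the whole sequence. ■

### D. Rate of convergence

We now return to the original scaling, so that the dependence on $c$ is visible.

*Assumption 2:* Every $f_i$ is $\mu$-strongly convex, with $\mu>0$, and has an $L$-Lipschitz gradient.

The minimizer $x^*$ is then unique. The gradient $v^*=\nabla F(x^*)$ lies in $B$, because the derivative of $F$ along $A$ vanishes at $x^*$.

*Theorem 3.5:* Under Assumption 2, for all $c>0$, $\beta\in[0,1]$ and $k\ge1$,

$$(1+2c\mu\beta)\|x^k-x^*\|^2+\Big(1+\frac{2\mu(1-\beta)}{cL^2}\Big)\|cv^k-cv^*\|^2\le\|x^{k-1}-x^*\|^2+\|cv^{k-1}-cv^*\|^2 .$$

*Proof:* Differentiating the workers' objectives gives $w^k=\nabla F(y^k)$. Put $a=y^k-x^*$ and $b=c(w^k-v^*)$. By Assumption 2,

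$$a'b\ge c\mu\|a\|^2\ge\frac{\mu}{cL^2}\|b\|^2 .$$

Since $a+b=(x^{k-1}-x^*)+c(v^{k-1}-v^*)$ is an orthogonal sum, the right side of the claim equals

$$\|a\|^2+\|b\|^2+2a'b\ \ge\ (1+2c\mu\beta)\|a\|^2+\Big(1+\frac{2\mu(1-\beta)}{cL^2}\Big)\|b\|^2 .$$

Finally, $x^k-x^*=P_Aa$ and $cv^k-cv^*=P_Bb$, and orthogonal projections do not increase norms. ■

This implies [15, Theorem 3.7], which has the smaller coefficients $1+\min\{\frac12,\frac{c\mu\beta}2\}$ and $1+\min\{\frac12,\frac{\mu(1-\beta)}{2cL^2}\}$ on the left. For $\beta=1/(1+c^2L^2)$, both of our coefficients equal $1+2c\mu/(1+c^2L^2)$. The resulting rate is the one obtained by Marques Alves and Costa Lima [1, Theorem 2.4] through partial inverses. At $c=1/L$, the squared error contracts by the factor $L/(L+\mu)$, compared with $4L/(4L+\mu)$ in [15].

## IV. Conclusions

Convergence of the parallel multi-splitting proximal method for every stepsize follows from the three-point inequality and one use of Jensen's inequality. A Lagrange multiplier is not needed at the outset, and its existence follows afterwards from the behavior of the iterates. The proof uses the star network only through the subspace $A$, so it applies unchanged to iteration (2) for any finite convex function that attains its minimum over a subspace of a Euclidean space.

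[^1]: The minimizer exists and is unique because the objective is continuous, strictly convex and coercive. For coercivity, put $t=\|p\|>0$. Convexity gives $f_i(p)\ge(1+t)f_i(0)-tf_i(-p/t)$, so $f_i$ decreases at most linearly in $\|p\|$.

[^2]: On a cube centered at $p$, the function $F$ is at most its largest value $M$ at a vertex. If $p+h$ lies in the cube and $0\le s\le1$, convexity on the segment from $p-h$ to $p+h$ gives $|F(p+sh)-F(p)|\le s(M-F(p))$.
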